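# A SHORT PROOF OF STRONG UNIFORM CONSISTENCY UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rojo and El Barmi (2003) introduced an estimator of a distribution function $F$ that is dominated in the second order sense by a distribution function $G$. They proved it strongly uniformly consistent when the dominance is strict, $F$ is continuous, and one of three tail conditions holds. We deduce their theorem in one paragraph from the Glivenko–Cantelli theorem and Fatou's lemma, without the continuity or tail conditions. Strictness can also be dropped, provided that the integrated distribution function of $G$ is finite and $F$ is continuous wherever the two integrated distribution functions meet. Under these assumptions the argument extends to two samples, and to censored lifetimes on any range where the Kaplan–Meier estimators are strongly uniformly consistent. It also gives weak convergence on compact intervals of strict dominance. Examples show that weak convergence can fail in the supremum norm over the whole line.

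**Key words and phrases:** Fatou's lemma, Glivenko–Cantelli theorem, order restricted estimation, weak convergence.

## 1. Introduction

The stochastic order of Lehmann (1955) compares two distribution functions point by point. Comparisons of risky investments often call for a weaker order, which compares their integrals. For distribution functions $F$ and $G$, put

$$H(x)=\int_{-\infty}^x F(t)\,dt,\qquad K(x)=\int_{-\infty}^x G(t)\,dt .$$

We say that $G$ dominates $F$ in the second order sense if

$$K(x)\le H(x)\quad\text{and}\quad K(x)<\infty\qquad\text{for all } x. \tag{1.1}$$

The value $H(x)=\infty$ is allowed. Levy (1992) surveys this order and its interpretation through increasing concave utilities. Call $x$ a *contact point* if $H(x)=K(x)$, and call the dominance *strict* if $K(x)<H(x)$ for all $x$. Strict dominance automatically makes $K$ finite.

Building on work of Lo (1987) and Rojo and Ma (1996) for the stochastic order, Rojo and El Barmi (2003) constructed an estimator of $F$ that obeys (1.1). Their main result, Theorem 2.1 of that paper, states that the estimator is strongly uniformly consistent if the dominance is strict, $F$ is continuous, and one of the following holds, where $X$ has distribution $F$:

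(i) the support of $F$ is the real line, and $F(x)=O(|x|^{-4-\eta})$ as $x\to-\infty$ for some $\eta>1.5$;

(ii) $F(x)<1$ for every $x>0$;

(iii) $F(x)<1$ for every $x$, and $E|X|^{2/(1-\delta)}<\infty$ for some $0<\delta<1/2$.

They first prove pointwise convergence, with a separate argument for each condition. These rest, respectively, on estimates for the sample minimum, the Dvoretzky–Kiefer–Wolfowitz inequality, and a theorem of Katz on rates in the law of large numbers. Uniformity then comes from the fact that the estimator is a distribution function.

El Barmi and Marchev (2009) proved strong uniform consistency for another two-sample estimator, which Henzi (2022) extended to several samples and to continuous covariates. Our description of the former paper relies on the latter. Henzi obtains rates by bounding the error of the integrated estimator under tail conditions, and then passing to its derivative for Hölder continuous or lattice distributions. Without rates, that route can be shortened to three standard steps: the strong law for the integrated estimator, convergence of derivatives of convex functions (Rockafellar (1970), Section 24), and Pólya's theorem for a continuous limit.

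The purpose of this paper is to give a proof that bypasses these steps. It does not show that the integrated estimator converges, and it uses neither the convexity of that estimator nor the monotonicity of its derivative. Only a *lower* bound on the integrated empirical distribution function is needed, and Fatou's lemma gives one whatever the tails are. The starting point, that the estimator always equals either the empirical distribution function or $G$, is due to Rojo and El Barmi (2003). The pairing of compactness with a one-sided limit of integrals is familiar from consistency proofs in the tradition of Wald (1949).

Section 2 treats one sample and contains the main theorem. Section 3 treats two samples, and Section 4 censored data. Section 5 covers a perturbed estimator and shows that the continuity assumption at contact points cannot simply be omitted. The proofs of the numbered results are in the appendix.

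## 2. One Sample Problem

Let $G$ be known, and let $X_1,X_2,\ldots$ be independent with distribution function $F$. Write $F_n$ for the empirical distribution function, $H_n(x)=\int_{-\infty}^xF_n(t)\,dt$, and $\|f\|=\sup_x|f(x)|$. The estimator of Rojo and El Barmi is the right derivative of $\max(H_n,K)$, so it has the form

$$\hat F_n(x)=\begin{cases}F_n(x), & H_n(x)>K(x),\\ G(x), & H_n(x)<K(x),\\ F_n(x)\ \text{or}\ G(x), & H_n(x)=K(x).\end{cases} \tag{2.1}$$

Their formulas (2.5), (2.7) and (2.8) are all of this form. We allow any choice in the third line, and use nothing about $\hat F_n$ beyond (2.1).

Once $F_n$ is close to $F$, a large error can occur only where the estimator has switched to $G$ and $G$ is far from $F$. Such points cannot escape to infinity, and we shall see that they can accumulate only at contact points.

**Theorem 2.1.** *Suppose that* (1.1) *holds and that $F$ is continuous at every contact point, if there are any. Then $\|\hat F_n-F\|\to0$ with probability one.*

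This contains the theorem of Rojo and El Barmi. Under strict dominance nothing further is asked of $F$. For continuous $F$ the dominance need not be strict, so the result also covers lifetime distributions, for which every $x\le 0$ is a contact point. The only probabilistic input is the Glivenko–Cantelli theorem: $\|F_n-F\|\to0$ with probability one, for every $F$.

The same reasoning gives the limit distribution. Let $W^\circ$ be a standard Brownian bridge. Donsker's theorem states that $\sqrt n(F_n-F)$ converges weakly to $W^\circ\circ F$ in the supremum norm, for every $F$ (van der Vaart (1998), Theorem 19.3).

**Theorem 2.2.** *Suppose that* (1.1) *holds, and let $I$ be a compact interval with no contact point. With probability one, $\hat F_n=F_n$ on $I$ for all large $n$. Consequently $\sqrt n(\hat F_n-F)$ converges weakly to $W^\circ\circ F$ in the supremum norm on $I$.*

Rojo and El Barmi state weak convergence on $(0,1)$ and on the real line in their Theorems 2.2 and 2.3, without naming a topology. The theorem above proves both statements for uniform convergence on compact subsets, with no tail condition. Henzi (2022) describes their root-$n$ convergence as pointwise rather than uniform. The next result shows that global uniformity is in fact false.

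**Proposition 2.3.** *Consider either of the following pairs.*

(a) *$F=N(0,\sigma^2)$ and $G=N(0,1)$, with $\sigma>1$. The dominance is strict, and* (i)–(iii) *all hold.*

(b) *$F(x)=x$ and $G(x)=3x^2-2x^3$ on $[0,1]$. Here* (1.1) *holds, with no contact point in $(0,1)$.*

*Then $\liminf_{n}P(\sqrt n\,\|\hat F_n-F\|>M)\ge 1/2$ for every $M<\infty$.*

## 3. Two Sample Problem

When $G$ is unknown, let $G_k$ be the empirical distribution function of a random sample $Y_1,\ldots,Y_k$ from $G$, and let $K_k(x)=\int_{-\infty}^xG_k(t)\,dt$. Define $\hat F_{n,k}$ by (2.1), with $G_k$ and $K_k$ in place of $G$ and $K$.

**Theorem 3.1.** *Under the assumptions of Theorem* 2.1, *the following hold with probability one.*

(a) *$\|\hat F_{n,k}-F\|\to0$ as $\min(n,k)\to\infty$.*

(b) *On any given compact interval $I$ with no contact point, $\hat F_{n,k}=F_n$ once $\min(n,k)$ is large enough.*

By (b), $\sqrt n(\hat F_{n,k}-F)$ has the weak limit $W^\circ\circ F$ on $I$. The limits here are joint in $n$ and $k$, whereas Rojo and El Barmi let $k\to\infty$ first.

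## 4. The Case of Censored Data

Suppose that $F(0)=G(0)=0$ and that the observations are randomly censored on the right. Replace $F_n$ in the definitions above, including that of $H_n$, by the Kaplan–Meier estimator $\tilde F_n$. If $G$ is unknown, also replace $G_k$ by the Kaplan–Meier estimator $\tilde G_k$. Let $J=\{x\in\mathbb R:0\le x\le T\}$, where $0<T\le\infty$.

**Theorem 4.1.** *Let the assumptions of Theorem* 2.1 *hold. Suppose that $\tilde F_n$, and $\tilde G_k$ if it is used, are strongly uniformly consistent on $J$. Then the constrained estimator is strongly uniformly consistent for $F$ on $J$. With probability one, it eventually equals $\tilde F_n$ on any given compact subinterval of $J$ with no contact point. For two samples, limits are taken as $\min(n,k)\to\infty$.*

Stute and Wang (1993) give conditions for the hypothesis on $\tilde F_n$. Let the censoring distribution $C$ have no jumps in common with $F$, and let $T$ be the smaller of the right endpoints of $F$ and $C$. Then $\sup_J|\tilde F_n-F|\to0$ with probability one if $F$ has no atom at $T$, or if $C(T-)<1$. The same criterion applies to $\tilde G_k$.

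## 5. Extensions and Generalizations

The proof of Theorem 2.1 uses only that $F_n\ge0$ and $\|F_n-F\|\to0$. The theorem therefore remains true when $F_n$ is replaced, in (2.1) and in $H_n$, by any nonnegative measurable estimator that is strongly uniformly consistent.

One such estimator is $m_n=\min(F_n+\varepsilon_nr,1)$, where $0\le\varepsilon_n\to0$ and $r$ is positive, nondecreasing and integrable at $-\infty$. It generates the perturbed family of Rojo and El Barmi (2003, Section 5), whose theory they defer to a technical report. Treating $t\le b$ and $t>b$ separately gives

$$\|m_n-F\|\le\|F_n-F\|+\varepsilon_nr(b)+1-F(b)$$

for every $b$, so $\|m_n-F\|\to0$ with probability one. Under the assumptions of Theorem 2.1, every member of that one-sample family is thus strongly uniformly consistent.

Continuity at contact points cannot be omitted from Theorem 2.1. Let $F$ put masses $1/4,1/2,1/4$ at $-2,0,2$, and let $G$ put mass $1/2$ at each of $\pm1$. Then (1.1) holds and $H(0)=K(0)=1/2$. Since $H_n(0)=2F_n(-2)$, the central limit theorem gives $P(H_n(0)<K(0))\to1/2$. On this event $\hat F_n(0)=G(0)=1/2$, while $F(0)=3/4$.

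## Appendix

**Proof of Theorem 2.1.** Fix an outcome for which $\|F_n-F\|\to0$, and suppose that $\|\hat F_n-F\|\not\to0$. Then there are $\varepsilon>0$ and, along a subsequence, points $x_n$ with $|\hat F_n(x_n)-F(x_n)|>\varepsilon>\|F_n-F\|$. Thus $\hat F_n(x_n)\ne F_n(x_n)$, and (2.1) gives

$$|G(x_n)-F(x_n)|>\varepsilon,\qquad H_n(x_n)\le K(x_n). \tag{A.1}$$

Since $G-F$ tends to zero at $\pm\infty$, the points $x_n$ are bounded, and we may assume that $x_n\to x$. The nonnegative functions $F_n\mathbf 1_{(-\infty,x_n)}$ converge to $F$ at every $t<x$. By Fatou's lemma and the continuity of $K$,

$$H(x)\le\liminf_n H_n(x_n)\le\lim_n K(x_n)=K(x). \tag{A.2}$$

Under strict dominance this is a contradiction, and the theorem of Rojo and El Barmi is proved.

In the general case, (A.2) shows that $x$ is a contact point. Hence $H$ is finite and $x$ minimizes $H-K$. The left derivative of $H-K$ at $x$ is therefore nonpositive and its right derivative is nonnegative, so

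$$F(x-)\le G(x-)\le G(x)\le F(x).$$

As $F$ is continuous at $x$, these four numbers are equal. Then $G(x_n)-F(x_n)\to0$, contrary to (A.1). ∎

**Proof of Theorem 2.2.** Fix an outcome for which $\|F_n-F\|\to0$. Suppose that $H_n(x_n)\le K(x_n)$ for points $x_n\in I$ along a subsequence. A further subsequence converges to some $x\in I$, and (A.2) makes $x$ a contact point, which is impossible. So for all large $n$ we have $H_n>K$, and hence $\hat F_n=F_n$, throughout $I$. In particular $P(H_n>K\text{ on }I)\to1$, and Donsker's theorem gives the weak convergence. ∎

**Proof of Proposition 2.3.** In (a), $F-G$ is odd and positive on $(-\infty,0)$, so $H-K$ is even and positive. In (b), $H(x)-K(x)=x^2(1-x)^2/2$ on $[0,1]$, and $H=K$ elsewhere. This verifies the claims about dominance.

In both cases $F$ and $G$ have a common mean $\mu$, and we can choose constants $x_n$ such that

$$\sqrt n\,E(X-x_n)_+\to0,\qquad \sqrt n\,\{G(x_n)-F(x_n)\}\to\infty. \tag{A.3}$$

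In (b), take $x_n=1-n^{-1/3}$. The first expression is $n^{-1/6}/2$, and the second is asymptotic to $n^{1/6}$.

In (a), let $x_n>0$ solve $\sqrt n\,(1-F(x_n))=\sqrt{x_n}$, so that $x_n\to\infty$. Integrating the normal tail bound $1-F(t)\le\sigma^2F'(t)/x$ over $t\ge x>0$ gives $E(X-x)_+\le\sigma^2(1-F(x))/x$. The first expression is thus at most $\sigma^2/\sqrt{x_n}$. The second is asymptotic to $\sqrt{x_n}$, because $(1-G(x))/(1-F(x))\to0$ as $x\to\infty$.

Now put $R_n=n^{-1}\sum_{i=1}^n(X_i-x_n)_+$, and let $\bar X_n$ be the sample mean. Then

$$H_n(x_n)=\frac1n\sum_{i=1}^n(x_n-X_i)_+=x_n-\bar X_n+R_n,\qquad K(x_n)=E(x_n-Y)_+\ge x_n-\mu,$$

where $Y$ has distribution $G$. So $\hat F_n(x_n)=G(x_n)$ on the event $\{\bar X_n-\mu>R_n\}$. By (A.3) and Markov's inequality, $\sqrt nR_n\to0$ in probability. The central limit theorem then shows that this event has probability tending to $1/2$. The second limit in (A.3) completes the proof. ∎

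**Proof of Theorem 3.1.** Fix an outcome for which $\|F_n-F\|\to0$, $\|G_k-G\|\to0$ and $K_k(0)\to K(0)$. The last limit holds with probability one by the strong law, since $K_k(0)$ is the average of the variables $(-Y_i)_+$, whose mean is $K(0)<\infty$. It follows that

$$|K_k(x)-K(x)|\le|K_k(0)-K(0)|+|x|\,\|G_k-G\|\to0 \tag{A.4}$$

uniformly on bounded sets.

If (a) fails, there are $\varepsilon>0$, indices $n_j,k_j\to\infty$ and points $x_j$ with $|\hat F_{n_j,k_j}(x_j)-F(x_j)|>2\varepsilon$. For large $j$, both $\|F_{n_j}-F\|$ and $\|G_{k_j}-G\|$ are below $\varepsilon$, and so

$$|G(x_j)-F(x_j)|>\varepsilon,\qquad H_{n_j}(x_j)\le K_{k_j}(x_j).$$

As before we may assume that $x_j\to x$. Fatou's lemma and (A.4) give

$$H(x)\le\liminf_j H_{n_j}(x_j)\le\lim_j K_{k_j}(x_j)=K(x). \tag{A.5}$$

Thus $x$ is a contact point. The last paragraph of the proof of Theorem 2.1 yields $G(x_j)-F(x_j)\to0$, a contradiction.

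If (b) fails, there are $n_j,k_j\to\infty$ and points $x_j\in I$ with $H_{n_j}(x_j)\le K_{k_j}(x_j)$. Along a convergent subsequence, (A.5) produces a contact point in $I$, again a contradiction. ∎

**Proof of Theorem 4.1.** Repeat the proof of Theorem 3.1 with suprema over $J$ and with $x_j\in J$. The limit $x$ belongs to $J$, which is closed. Fatou's lemma needs only that $\tilde F_n\ge0$ and that $\tilde F_n(t)\to F(t)$ for $t<x$. This convergence holds by assumption for $t\ge0$, and both functions vanish for $t<0$. In place of (A.4) use

$$\Big|\int_0^x\tilde G_k(t)\,dt-K(x)\Big|\le x\sup_J|\tilde G_k-G|,\qquad x\in J.$$

When $G$ is known, take $\tilde G_k=G$. The remaining steps are unchanged. ∎

## References

El Barmi, H. and Marchev, D. (2009). New and improved estimators of distribution functions under second-order stochastic dominance. *J. Nonparametr. Statist.* **21**, 143-153.

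Henzi, A. (2022). Consistent estimation of distribution functions under increasing concave and convex stochastic ordering. arXiv:2105.03101.

Lehmann, E. L. (1955). Ordered families of distributions. *Ann. Math. Statist.* **26**, 399-419.

Levy, H. (1992). Stochastic dominance and expected utility: survey and analysis. *Management Sci.* **38**, 555-593.

Lo, S. H. (1987). Estimation of distribution functions under order restrictions. *Statist. Decisions* **5**, 251-262.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Rojo, J. and El Barmi, H. (2003). Estimation of distribution functions under second order stochastic dominance. *Statist. Sinica* **13**, 903-926.

Rojo, J. and Ma, Z. (1996). On the estimation of stochastically ordered survival functions. *J. Statist. Comput. Simulation* **55**, 1-21.

Stute, W. and Wang, J. L. (1993). The strong law under random censorship. *Ann. Statist.* **21**, 1591-1607.

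van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595-601.
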